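# HOW MANY TEACHER STEPS CERTIFY AN IMPLICIT CHAIN-OF-THOUGHT? A SINGLY EXPONENTIAL BOUND FOR EXACT AGREEMENT IN LOOPED LINEAR ATTENTION WITH A BLANK SCRATCHPAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped transformer is often trained to imitate a teacher algorithm for a few steps and then run for many more. We ask how many steps of exact agreement, in exact arithmetic, guarantee agreement at every depth. Our main result concerns looped linear self-attention with gradient descent for in-context linear regression as the teacher. We assume a *blank* scratchpad: example tokens are linear in the data and carry no constants or positional encodings. Consider a block of $\ell$ layers and width $m$, in dimension $d$, with any real weights and any number of heads. We prove that it either agrees with the teacher on all prompts at every depth, or does so at fewer than $2^{\mathrm{poly}(m,d,\ell)}$ depths. The best published bound we know to apply is Ackermannian and requires consecutive depths. The proof rests on a new zero estimate for polynomial iterations at a fixed point with positive eigenvalues. When the number of heads is unrestricted, nearly $m^2$ steps are necessary, and a bound of $2^{m^{o(1)}}$ would imply that the permanent has no polynomial-size constant-free circuits. In contrast, $m+d$ steps suffice for explicit chain-of-thought with the same masked layer. Finally, an argument from control theory shows that if model and teacher share random step sizes, then exact agreement at one depth, linear in the size of the state, suffices for every real-analytic block, including softmax attention.

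## 1 INTRODUCTION

Chain-of-thought (CoT) lets a transformer spend more steps on a problem without acquiring more weights (Wei et al., 2022; Saunshi et al., 2025). This helps only if the learned step stays correct when it is repeated. Some looped models improve beyond their training depth, while others collapse (Geiping et al., 2025; Li, 2026).

Anonymous (2027) isolate this issue for a linear self-attention layer $f$, with gradient descent (GD) as the teacher. They compare two paradigms:

$$\text{implicit CoT: } \mathbf Z_{t+1}=f(\mathbf Z_t),\qquad \text{explicit CoT: } \mathbf Z_{t+1}=\big[\mathbf Z_t,\ f(\mathbf Z_t)_{[:,-1]}\big].$$

They train the implicit model on one GD step and then unroll it. They observe that a layer can be right at the first step and wrong at the second, because it overwrites the examples. Their positive results concern particular weights, which are either constructed or reached from a structured initialization. The question behind the training protocol remains:

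> For how many steps must an arbitrary model agree with the teacher before it is guaranteed to agree forever?

We call this number the *horizon*. Context overwriting makes the question hard, because it turns the model into a nonlinear dynamical system whose state is mostly hidden from the loss. Hilbert's basis theorem shows that the horizon is finite. However, the published bound for general polynomial systems is Ackermannian (Benedikt et al., 2017; Clemente et al., 2023). Under an additional dimension-preservation hypothesis, it is a tower of exponentials (Novikov & Yakovenko, 1999).

**Table 1:** Steps of exact agreement that certify all depths, for width $m$, dimension $d$, $N$ examples and $\ell$ layers per block. The lower bounds hold for fixed $d,N$ and use one layer with up to $m$ heads.

| CoT paradigm | Step sizes | Model | Sufficient | Necessary |
|---|---|---|---|---|
| Implicit | fixed | linear attention, blank scratchpad | $2^{\mathrm{poly}(m,d,\ell)}$ | $\Omega(m^2/\log^4 m)$ |
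| Explicit | fixed | masked linear attention | $m+d$ | $\Omega(m)$ |
| Implicit | random, shared with the teacher | any real-analytic block | $m(N+1)+d$ | $\Omega(m)$ |

Our contributions are the following.

- For looped linear attention with a blank scratchpad, we prove a singly exponential horizon that is independent of the weights, the number of heads and the number of examples. The supervised depths may be chosen arbitrarily (Theorem 3.1).
- We derive this from a zero estimate for any polynomial map that has a fixed point with positive eigenvalues, started on a line through that point (Theorem 3.4).
- We show that multi-head implicit CoT can hide a failure for longer than any masked explicit CoT of the same width. We also show that improving our bound to $2^{m^{o(1)}}$ would settle a major open problem on arithmetic circuits (Theorem 4.1).
- We show that shared random step sizes make the horizon linear in the state size for all real-analytic blocks (Theorem 5.1). This adapts a classical argument.

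## 2 PRELIMINARIES

A prompt is a triple $(\mathbf X,\mathbf y,\mathbf a)$. Here $\mathbf X\in\mathbb R^{N\times d}$ and $\mathbf y\in\mathbb R^N$ hold the examples $(\mathbf x_i,y_i)$. The vector $\mathbf a$ holds the initial point $\boldsymbol\beta_0$ and the query $\mathbf x_q$, if there is one. The teacher is

$$\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\eta\,\mathbf X^\top(\mathbf X\boldsymbol\beta_t-\mathbf y).$$

The target at depth $t\in\mathbb N=\{0,1,\dots\}$ is $\boldsymbol\beta_t$ for *weight prediction* and $\mathbf x_q^\top\boldsymbol\beta_t$ for *query prediction*.

**Model.** A linear self-attention (LSA) layer of width $m$ is

$$f(\mathbf Z)=\mathbf Z+\sum_j \mathbf W^V_j\,\mathbf Z\,\mathrm{Mask}(\mathbf Z)^\top\mathbf W^{KQ}_j\,\mathbf Z .$$

The sum runs over the heads. The mask keeps the $N$ example columns and replaces the others by zero. A *block* is a composition of $\ell$ layers, and it is iterated in one of the two ways displayed above. The prediction is a fixed linear function of the last column. We write $\mathbf e_t$ for the prediction minus the target at depth $t$.

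**Blank scratchpad.** The scratchpad is *blank* if the $i$-th column of $\mathbf Z_0$ is $\mathbf E\,(\mathbf x_i;y_i)$ and the last column is $\mathbf z_0$, where $\mathbf E\in\mathbb R^{m\times(d+1)}$ and $\mathbf z_0\in\mathbb R^m$ are polynomial functions of $\mathbf a$ alone. Every regression encoding in Anonymous (2027) has this form. The condition restricts only the input. The model may overwrite any row afterwards.

**Exactness and horizon.** Fix a set $\mathcal P$ of prompts that is closed under $(\mathbf X,\mathbf y,\mathbf a)\mapsto(c\mathbf X,c\mathbf y,\mathbf a)$ for $c>0$. The set of all prompts qualifies. So does the support of the Gaussian regression model, with or without noise. A model is *exact at depth $t$* if $\mathbf e_t=0$ on $\mathcal P$. When $\mathcal P$ is the support of a distribution, this is equivalent to $\mathbb E\|\mathbf e_t\|^2=0$, by continuity.

The *horizon* of a class is the least $H$ such that every model in the class that is exact at depths $0,\dots,H$ is exact at all depths.

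## 3 CERTIFICATION WITH A FIXED STEP SIZE

### 3.1 Implicit CoT

Our main result holds for both tasks.

**Theorem 3.1.** *Consider implicit CoT with a block of $\ell$ LSA layers of width $m$, a blank scratchpad, any number of heads and any real weights. Put*

$$n=m(d+2)+d+1,\qquad H_*=(4^\ell n)^{6n^5}.$$

*Then the model is either exact at every depth or exact at fewer than $H_*$ depths.*

The depths need not be consecutive or small. Suppose that a model is supervised only on its final output, and that it has zero loss at $H_*$ different depths. Then its readout must equal the teacher's at every intermediate loop and at every later loop.

The theorem also has a qualitative form for small loss.

**Corollary 3.2.** *In the setting of Theorem 3.1, fix the architecture, the encoding and a compact set of weights. Let the prompt distribution have support $\mathcal P$, and let $\mathcal T$ be any set of $H_*$ depths. For every depth $L$, compact $\mathcal K\subseteq\mathcal P$ and $\zeta>0$, there is $\delta>0$ such that*

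$$\sum_{t\in\mathcal T}\mathbb E\|\mathbf e_t\|^2<\delta\quad\Longrightarrow\quad\max_{\mathcal K}\|\mathbf e_L\|<\zeta .$$

### 3.2 Explicit CoT

Explicit CoT reads the same examples at every step. Its dynamics are therefore linear, and its horizon is easy to bound.

**Proposition 3.3.** *Explicit CoT with masked LSA of width $m$ has horizon at most $m+d$. For weight prediction on all prompts, with $m\ge 2d+2$ and unrestricted heads, its horizon is at least $m-2d-1$.*

### 3.3 Why Context Overwriting Cannot Stay Hidden

With a blank scratchpad, shrinking the examples to zero turns both the model and the teacher into the identity. Every run therefore starts on a line through a fixed point of their joint dynamics. This is the only property of attention that we need, beyond its being polynomial.

**Theorem 3.4 (Zero estimate).** *Let $n,D\ge2$. Let $F:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$ be polynomial of degree at most $D$. Suppose that $F(0)=0$ and that all eigenvalues of the Jacobian of $F$ at $0$ are real and positive. For $v\ne0$, define*

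$$A=\{t\in\mathbb N:\ h(F^t(\varepsilon v))=0\ \text{ for all }\varepsilon\in\mathbb R\}.$$

*Then either $A=\mathbb N$ or $|A|<(nD)^{6n^5}$.*

The difficulty is that $h\circ F^t$ can have degree $D^{t+1}$. An argument that intersects the zero sets of these polynomials may wait exponentially long for the dimension to drop, and then pay an exponential of that wait in degree. Repeating this produces a tower.

We instead bound the order $\nu(h)$ to which the error vanishes in $\varepsilon$, at all depths simultaneously. The proof, in Appendix B, has three parts.

1. Each Taylor coefficient in $\varepsilon$ is an exponential polynomial in $t$. As a result, $\nu$ is a valuation that is invariant under $F$, and a bound on $\nu(h)$ bounds $|A|$.
2. If a variety is close to the trajectories in this valuation, so is its image under $F$. Comparing Hilbert functions separates the two by a polynomial of low degree. Each drop in dimension thus uses one application of $F$ and multiplies degrees by only $n^2D$.
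3. If $\nu(h)$ were too large, $n$ cuts would produce a single point that is very close to the starting line in this valuation. No such point exists.

## 4 DELAYED FAILURE

We next ask how long a wrong model can imitate GD. An arithmetic circuit is *constant-free* if it uses only $+,-,\times$, the variables and the constant $1$.

**Theorem 4.1.** *Fix $d$ and $N$, and let $\mathcal P$ contain all prompts of this size. Let $H(m)$ be the horizon of implicit CoT for weight prediction, with one LSA layer of width $m$, a blank scratchpad and unrestricted heads.*

1. *$H(m)=\Omega(m^2/\log^4m)$.*
2. *If the permanent has constant-free circuits of polynomial size, then $H(m)\ge2^{m^c}$ for some $c>0$ and all large $m$.*

Part 1 and Proposition 3.3 separate the two paradigms. Part 2 is a barrier to improving Theorem 3.1: any proof of $H(m)\le 2^{m^{o(1)}}$ would prove a superpolynomial lower bound for the permanent. Its hypothesis is believed to be false, so it is not evidence that the true horizon is exponential.

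In the construction, the query token runs GD. Meanwhile the example tokens use their scratchpad rows to evaluate a polynomial in the loop index, and this value is added to the prediction. The failure stays invisible while the loop index runs through the roots of the polynomial.

## 5 ADDING RANDOM STEP SIZES

A change to the supervision removes this barrier. Give loop $t$ a gain $\gamma_t$, and give the teacher the same gain:

$$\mathbf Z_t=\mathbf Z_{t-1}+\gamma_t\big(f(\mathbf Z_{t-1})-\mathbf Z_{t-1}\big),\qquad \boldsymbol\beta_t=\boldsymbol\beta_{t-1}-\gamma_t\eta\,\mathbf X^\top(\mathbf X\boldsymbol\beta_{t-1}-\mathbf y).$$

Setting all gains to $1$ recovers the original model and teacher. The weight-prediction scratchpad construction of Anonymous (2027) agrees with the teacher for all gains, so the stronger requirement can be met.

In this section, $f$ may be any real-analytic map of $\mathbb R^{m\times(N+1)}$ to itself. It may depend on the prompt, and the encoding is arbitrary. This includes softmax attention, GELU or SiLU networks, layer normalization with a positive stabilizing constant, positional encodings and input injection.

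**Theorem 5.1.** *Fix a prompt and a real-analytic block, and put $n=m(N+1)+d$. Suppose that $\mathbf e_n=0$ for a set of gain vectors $(\gamma_1,\dots,\gamma_n)$ of positive Lebesgue measure. Then $\mathbf e_t=0$ for every depth and all gains. For $m\ge2d+2$, the statement becomes false if $n$ is replaced by $m-2d-2$.*

**Corollary 5.2.** *Suppose also that $\mathbf e_n$ is jointly real-analytic in the weights $\boldsymbol\theta\in\mathbb R^p$, the prompt and the gains. Draw $p+1$ independent pairs of a prompt and a gain vector from a distribution with a density. Almost surely, every $\boldsymbol\theta$ that fits these $p+1$ targets exactly at depth $n$ agrees with the teacher on every prompt of this size, at every depth and for all gains.*

## 6 CONCLUSION AND LIMITATION

For looped linear attention with a blank scratchpad, exact agreement with GD at singly exponentially many depths implies exact agreement at all depths. Masked explicit CoT needs only linearly many steps. Shared random step sizes restore a linear horizon for implicit CoT, even with softmax attention.

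These results concern exact arithmetic and exact agreement. Corollary 3.2 gives no rate, and we do not show that training reaches zero loss. Theorem 3.1 does not cover softmax attention or constants in the example tokens. Our lower bounds use many heads, and we leave open whether a single head has a polynomial horizon.

## A RELATED WORKS

**Chain-of-thought and extrapolation.** Gatmiry et al. (2024), Huang et al. (2025) and Anonymous (2027) show that particular training procedures produce multi-step GD. Yang et al. (2026b) quantify depth extrapolation for a looped model trained on graph connectivity. Our guarantees apply to every model in the class that fits the teacher exactly, however it was found. The horizon is an analogue, for loops, of the length complexity of Chen et al. (2025). Yang et al. (2026a) show that length complexity has no computable bound for transformers, and is exponential at fixed precision.

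**Zeros along polynomial iterations.** The finiteness of the horizon for polynomial systems goes back to Sontag (1979). Novikov & Yakovenko (1999) and Benedikt et al. (2017) give the tower and Ackermann bounds mentioned in the introduction. These need no fixed point, but they concern only an initial run of zeros. Clemente et al. (2023) give a polynomial bound on recursion depth when all initial coordinates are independent variables. That assumption fails here, because the scratchpad starts at zero. Bell et al. (2010) describe zero sets along orbits of étale maps qualitatively. Theorem 3.4 gives an explicit count that does not depend on the coefficients.

**Sources of the methods.** The exponential-polynomial form of the Taylor coefficients of iterates is classical, and Seigal & Yakovenko (2014) use it for qualitative finiteness. Descending through varieties close to a trajectory is the scheme of Nesterenko's multiplicity estimates for differential equations (Nesterenko, 1996). Gabrielov (1999) proves a singly exponential estimate for vector fields by another method. Separating a variety from a transform of itself through Hilbert functions is an idea of Amoroso & Viada (2009), who apply it to torsion translates in a torus. Our contribution is to combine these ideas for nonlinear iteration, chiefly in Lemma B.3.

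Theorem 4.1(1) uses the method of Paterson & Stockmeyer (1973). Theorem 5.1 adapts the rank argument of Krener (1974) and Jakubczyk & Sontag (1990). Corollary 5.2 uses the dimension count of Sontag (2002).

## B THE ZERO ESTIMATE

We prove Theorem 3.4 over $\mathbb C$. A *variety* is a nonempty irreducible algebraic subset of $\mathbb C^n$, and $I(Y)$ is the ideal of a variety $Y$. Let $\Gamma=\mathbb Cv$. The cited results that we use are stated in Appendix F.

### B.1 An Invariant Valuation

For $P\in\mathbb C[x_1,\dots,x_n]$, write

$$P(F^t(\varepsilon v))=\sum_{k\ge0}P_k(t)\,\varepsilon^k .$$

Let $\nu(P)$ be the least $k$ for which the sequence $P_k$ is not identically zero on $\mathbb N$. If there is no such $k$, put $\nu(P)=\infty$.

**Lemma B.1.** *Each sequence $P_k$ is identically zero or has fewer than $\binom{n+k}{n}$ zeros in $\mathbb N$. Moreover:*

1. *$\nu(PQ)=\nu(P)+\nu(Q)$ and $\nu(P+Q)\ge\min\{\nu(P),\nu(Q)\}$.*
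2. *$\nu(P\circ F)=\nu(P)$.*
3. *If $\nu(P)>0$, then $P(0)=0$.*
4. *If $P$ does not vanish identically on $\Gamma$, then $\nu(P)\le\deg P$.*

*Proof.* Let $\mathfrak m=(x_1,\dots,x_n)$. Since $F(0)=0$, composition with $F$ defines a linear operator $T$ on $\mathbb C[x]/\mathfrak m^{k+1}$. This space has dimension $\binom{n+k}{n}$. On $\mathfrak m^j/\mathfrak m^{j+1}$, the operator acts as the $j$-th symmetric power of the transposed Jacobian. Hence all eigenvalues of $T$ are positive.

The number $P_k(t)$ is a fixed linear functional of $T^tP$. By the Jordan form,

$$P_k(t)=\sum_j p_j(t)\lambda_j^t\qquad(t\in\mathbb N),$$

where the $\lambda_j>0$ are distinct and the $p_j$ are polynomials with $\sum_j(1+\deg p_j)\le\binom{n+k}{n}$. A nonzero real function of this form has fewer than $\sum_j(1+\deg p_j)$ real zeros. To see this, divide by $\lambda_1^t$, differentiate, and use Rolle's theorem and induction on that sum. Applying this to the real or imaginary part of $P_k$ proves the first claim.

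It follows that a product of two nonzero coefficient sequences is nonzero. This gives the product rule in (1), and the sum rule is immediate. A shift of a nonzero coefficient sequence is also nonzero, and $(P\circ F)_k(t)=P_k(t+1)$. This gives (2). Statement (3) holds because $P_0(t)=P(0)$, and (4) follows by taking $t=0$. □

For a variety $Y$, define

$$\nu(Y)=\min_{P\in I(Y)}\nu(P)\in\mathbb N\cup\{\infty\}.$$

We use three consequences of this definition.

- **(a)** If $Y\subseteq Y'$, then $\nu(Y)\le\nu(Y')$.
- **(b)** If $\nu(Y)>0$, then $0\in Y$, by Lemma B.1(3).
- **(c)** If $\nu(Y)>0$, then the Zariski closure $Y'$ of $F(Y)$ is a variety with $\nu(Y')\ge\nu(Y)$ and $\dim Y'=\dim Y$.

For (c), if $P\in I(Y')$ then $P\circ F\in I(Y)$, so $\nu(P)=\nu(P\circ F)\ge\nu(Y)$. The dimensions agree because $0\in Y$ and $F$ is biholomorphic near $0$.

### B.2 Cutting with Polynomials of Low Degree

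**Lemma B.2.** *Let $Y\ne Y'$ be irreducible components, of the same dimension, of the common zero set of some polynomials of degree at most $\delta$. Then some polynomial of degree at most $n^2\delta$ vanishes identically on exactly one of them.*

*Proof.* Let $r$ be their dimension, and assume $\deg Y\le\deg Y'$. Put $u=n^2\delta$ and $\mu=(n-r)(\delta-1)<u$. Since $r(n-r)\le n^2/4$,

$$\binom{u-\mu+r}{r}\Big/\binom{u+r}{r}=\prod_{i=1}^r\Big(1-\frac{\mu}{u+i}\Big)\ge1-\frac{r\mu}{u}\ge\frac34 .$$

By Lemma F.3, the Hilbert functions satisfy

$$\mathcal H_{Y\cup Y'}(u)\ge2\deg Y\binom{u-\mu+r}{r}>\deg Y\binom{u+r}{r}\ge\mathcal H_Y(u).$$

So some polynomial of degree at most $u$ vanishes on $Y$ but not on $Y\cup Y'$. □

Put $\delta_j=D(n^2D)^j$ and $\Delta=\delta_n$. In the next lemma, the degree bound does not depend on the threshold $\theta$. This lets us apply it at several thresholds without increasing the degree.

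**Lemma B.3.** *Suppose that $\Delta^n<\theta\le\nu(h)<\infty$. For every variety $Y$ with $\nu(Y)\ge\theta$, there is a polynomial $P\notin I(Y)$ with $\deg P\le\Delta$ and $\nu(P)\ge\theta$.*

*Proof.* Call a variety *close* if its value of $\nu$ is at least $\theta$. Let $V_j$ be the common zero set of

$$\mathcal J_j=\{P:\ \deg P\le\delta_j,\ \nu(P)\ge\theta\}.$$

Since $h\in\mathcal J_0$, we have $\{h=0\}\supseteq V_0\supseteq V_1\supseteq\cdots$.

We prove, for $0\le j\le n$, that every close variety contained in $V_j$ has dimension at most $n-1-j$. For $j=n$, this says that $V_n$ contains no close variety, which is the lemma. For $j=0$, it holds because $h$ is a nonzero polynomial.

Assume the claim for some $j<n$, and put $r=n-1-j$. By (a), any component of $V_j$ that contains a close variety is itself close. Hence *every close variety of dimension $r$ in $V_j$ is a component of $V_j$*.

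If the claim fails for $j+1$, there is a close variety $Y\subseteq V_{j+1}$ of dimension $r$. It is a component of $V_j$. By (c), the closure $Y'$ of $F(Y)$ is also close and has dimension $r$. There are three cases.

*Case 1: $Y'\not\subseteq V_j$.* Some $P\in\mathcal J_j$ does not vanish identically on $Y'$. Then $P\circ F$ belongs to $\mathcal J_{j+1}$ and does not vanish identically on $Y$. This contradicts $Y\subseteq V_{j+1}$.

*Case 2: $Y'\subseteq V_j$ and $Y'\ne Y$.* Both varieties are components of $V_j$. Lemma B.2 gives a polynomial $P$ of degree at most $n^2\delta_j$ that vanishes on exactly one of them. Both are close, so $\nu(P)\ge\theta$. Therefore $P$ and $P\circ F$ both belong to $\mathcal J_{j+1}$, and both vanish on $Y$. Then $P$ vanishes on both $Y$ and $Y'$, a contradiction.

*Case 3: $Y'=Y$.* If $\Gamma\subseteq Y$, then $F^t(\Gamma)\subseteq Y\subseteq\{h=0\}$ for all $t$, which gives $\nu(h)=\infty$. So $\Gamma\not\subseteq Y$. By Lemma F.1, $Y$ is cut out by polynomials of degree at most $\deg Y\le\delta_j^n\le\Delta^n$. One of them does not vanish identically on $\Gamma$. Lemma B.1(4) gives $\nu(Y)\le\Delta^n<\theta$, a contradiction. □

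### B.3 Bounding the Order of Contact

**Lemma B.4.** *If $\nu(h)<\infty$, then $\nu(h)\le\Delta^{n^3+n^2+n}$.*

*Proof.* Put $B=\Delta^{n^2+n}$ and $\theta_j=\nu(h)/B^j$. If the bound fails, then $\Delta^n<\theta_j\le\nu(h)$ for $0\le j\le n$. We construct varieties $Y_0,\dots,Y_n$ with

$$\dim Y_j=n-j,\qquad\deg Y_j\le\Delta^j,\qquad\nu(Y_j)\ge\theta_j .$$

Start with $Y_0=\mathbb C^n$, for which $\nu(Y_0)=\infty$.

Given $Y_j$ with $j<n$, take $P$ from Lemma B.3 with $\theta=\theta_j$. The set $Y_j\cap\{P=0\}$ contains $0$, by (b) and Lemma B.1(3). Its irreducible components $W_1,\dots,W_s$ all have dimension $n-j-1$. By Lemma F.1, their degrees sum to at most $\Delta^{j+1}$. In particular, $s\le\Delta^n$.

Let $\mathcal I$ be the ideal generated by $P$ and the elements of $I(Y_j)$ of degree at most $\Delta^n$. By Lemma F.1, its zero set is $W_1\cup\dots\cup W_s$. Every generator has $\nu\ge\theta_j$. Since $\nu$ is nonnegative on all polynomials, Lemma B.1(1) shows that every element of $\mathcal I$ has $\nu\ge\theta_j$.

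Choose $Q_i\in I(W_i)$ with $\nu(Q_i)=\nu(W_i)$. By Lemma F.2, $(Q_1\cdots Q_s)^e\in\mathcal I$ for $e=\Delta^{n^2}$. Hence

$$e\sum_{i=1}^s\nu(W_i)\ge\theta_j .$$

Some $W_i$ therefore satisfies $\nu(W_i)\ge\theta_j/(es)\ge\theta_{j+1}$. Take it as $Y_{j+1}$.

The last variety $Y_n$ is a point with $\nu(Y_n)>1$. Some polynomial of degree one vanishes at this point but not on the whole line $\Gamma$. This contradicts Lemma B.1(4). □

*Proof of Theorem 3.4.* Suppose that $A\ne\mathbb N$. Then $k=\nu(h)$ is finite. We have $\Delta\le(n^2D)^{n+1}$, and $(n+1)(n^3+n^2+n)\le3n^4$ for $n\ge2$. So Lemma B.4 gives

$$k+1\le(n^2D)^{3n^4}+1\le(nD)^{6n^4}.$$

Every $t\in A$ is a zero of the nonzero sequence $h_k$. By Lemma B.1,

$$|A|<\binom{n+k}{n}\le(k+1)^n\le(nD)^{6n^5}.\qquad\square$$

## C CERTIFICATION WITH A FIXED STEP SIZE

### C.1 Implicit CoT

*Proof of Theorem 3.1.* Suppose that the model is not exact at some depth. Fix a prompt $(\mathbf X,\mathbf y,\mathbf a)\in\mathcal P$ and an output coordinate that witness this. Put $\mathbf G=\sum_i(\mathbf x_i;y_i)(\mathbf x_i;y_i)^\top$.

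Run the model on $(\sqrt\varepsilon\mathbf X,\sqrt\varepsilon\mathbf y,\mathbf a)\in\mathcal P$, where $\varepsilon>0$. A layer multiplies all columns by the same matrix. The example columns therefore always have the form $\sqrt\varepsilon\,\mathbf M(\mathbf x_i;y_i)$, with $\mathbf M=\mathbf E$ initially. If $\mathbf z$ is the last column, one layer acts by

$$[\mathbf M,\mathbf z]\mapsto\Big(\mathbf I+\varepsilon\sum_j\mathbf W^V_j\mathbf M\mathbf G\mathbf M^\top\mathbf W^{KQ}_j\Big)[\mathbf M,\mathbf z].$$

The teacher acts by $\boldsymbol\beta\mapsto\boldsymbol\beta-\varepsilon\eta\mathbf X^\top(\mathbf X\boldsymbol\beta-\mathbf y)$.

Regard the fixed prompt as constant, and take $(\varepsilon,\mathbf M,\mathbf z,\boldsymbol\beta)\in\mathbb R^n$ as the state. One block together with one teacher step is a polynomial map $F$ of degree at most $4^\ell$. It preserves $\varepsilon$, and $F-\mathrm{id}$ is divisible by $\varepsilon$.

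Translate $(0,\mathbf E,\mathbf z_0,\boldsymbol\beta_0)$ to the origin, and let $v$ be the unit vector in the $\varepsilon$ direction. Then $F(0)=0$. The Jacobian at $0$ has the form $\mathbf I+uv^\top$ with $v^\top u=0$, so all its eigenvalues equal $1$.

Let $h$ be the chosen coordinate of the error, which is an affine function of the state. If the model is exact at depth $t$, then the polynomial $h(F^t(\varepsilon v))$ vanishes for all $\varepsilon>0$, and so $t\in A$. The witness at $\varepsilon=1$ shows that $A\ne\mathbb N$. Theorem 3.4 with $D=4^\ell$ gives $|A|<H_*$. □

*Proof of Corollary 3.2.* If the claim fails, there are weights whose loss tends to zero and prompts in $\mathcal K$ on which they have $\|\mathbf e_L\|\ge\zeta$. Pass to a subsequence along which both weights and prompts converge. By Fatou's lemma, the limiting weights have zero loss, so they are exact at every depth in $\mathcal T$. By Theorem 3.1, they are exact at depth $L$. By continuity, they also have $\|\mathbf e_L\|\ge\zeta$ at the limiting prompt, a contradiction. □

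### C.2 Explicit CoT

We describe a head by its *value*, which is a linear function of the source token, and its *score*, which is bilinear in the source and target tokens. The head adds to each target the sum of score times value over the example tokens.

Our lower bounds extend the following *base model* of Anonymous (2027). It has $2d+2$ rows, holding $\mathbf x$, $y$, $\boldsymbol\beta$ and a flag. The example columns are $(\mathbf x_i;y_i;0;0)$, and the last column is $(0;0;\boldsymbol\beta_0;1)$. Its head has value $\mathbf x_i$, placed in the $\boldsymbol\beta$ rows. Its score is $\eta(y_i\cdot\mathrm{flag}-\mathbf x_i^\top\boldsymbol\beta)$, where the flag and $\boldsymbol\beta$ belong to the target. This head leaves the examples unchanged and performs one GD step in the last column.

*Proof of Proposition 3.3.* Fix a prompt. Because of the mask, each step multiplies the last column by the same matrix. So $(\mathbf z_t,\boldsymbol\beta_t,1)$ follows a linear iteration in dimension $m+d+1$, and $\mathbf e_t$ is a linear function of it. By the Cayley–Hamilton theorem, $\mathbf e_0=\dots=\mathbf e_{m+d}=0$ implies that all $\mathbf e_t$ vanish.

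For the lower bound, add $R=m-2d-2$ zero rows to the base model, numbered $1,\dots,R$. Call the flag row $0$, and call the first $\boldsymbol\beta$ row $R+1$. For $1\le k\le R+1$, add a head whose value is $y_i$ placed in row $k$, and whose score is $y_i$ times row $k-1$ of the target.

The examples never change. In the last column, head $k$ adds $\|\mathbf y\|^2$ times row $k-1$ to row $k$. The flag therefore first reaches the prediction through these heads at depth $R+1$, where it causes an error of $\|\mathbf y\|^{2(R+1)}$. The model is exact at depths $0,\dots,R$ but not at depth $R+1$. □

## D DELAYED FAILURE

A *quadratic circuit* of depth $J\ge1$ and width $b\ge2$ has levels $0,\dots,J$, each consisting of at most $b$ polynomials in $t$. Level $0$ is $(1,t)$. Each polynomial at a later level is a real homogeneous quadratic form in those at the preceding level.

**Lemma D.1.** *Suppose that level $J$ of such a circuit contains a nonzero polynomial $p$ with $p(1)=\dots=p(T)=0$. Then some one-layer implicit model, with a blank scratchpad and width $2d+2+O(bJ^2)$, is exact at depths $0,\dots,T$ but not at all depths.*

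*Proof.* Put $\rho=\|\mathbf y\|^2$. We first show that the example tokens can run any system of the form

$$a_0(t)=1,\qquad a_r(0)=0,\qquad a_r(t+1)-a_r(t)=\rho\,q_r\big(a_0(t),\dots,a_R(t)\big)\quad(1\le r\le R),\tag{1}$$

where the $q_r$ are quadratic forms with constant coefficients.

Add $R$ zero rows to the base model, and now let row $0$ denote the label row. For each $r\ge1$, add a head with value $y_i$ placed in row $r$. Its score is the symmetric bilinear form of $q_r$, evaluated on rows $0,\dots,R$ of the source and the target. By induction on $t$, row $r$ of example $i$ equals $y_ia_r(t)$. These rows remain zero in the last column.

We next list sequences that together satisfy a system of the form (1). Put $B_k(t)=\binom tk$, $K=2J+2$ and $\omega=B_K$. Put $g_0=K+1$ and $g_i=2g_{i-1}+1$. The sequences are

$$\rho^kB_k(t)\quad(1\le k\le K)\qquad\text{and}\qquad\rho^{g_i}\,(\omega^{2^i}w)(t+j),$$

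where $0\le i\le J$, the polynomial $w$ ranges over level $i$, and $0\le j\le J-i$. There are $O(bJ^2)$ of them. All vanish at $t=0$, since $\omega(j)=0$ for $j\le J$. It remains to check their forward differences.

*Binomial sequences.* The difference of $\rho^kB_k$ is $\rho\cdot(\rho^{k-1}B_{k-1})\cdot a_0$.

*Level $0$.* The difference of $(\omega w)(t+j)$ has degree at most $K$ and vanishes at $t=0,\dots,J$. The polynomials with these two properties form a space of dimension $J+2$. The $J+2$ products $B_kB_{K-k}$ with $J+1\le k\le K$ lie in this space. They are linearly independent, because $B_kB_{K-k}$ is first nonzero on $\mathbb N$ at $t=k$. So they span the space. Hence the difference of $\rho^{K+1}(\omega w)(t+j)$ is $\rho$ times a linear combination of the products $(\rho^kB_k)(\rho^{K-k}B_{K-k})$.

*Level $i\ge1$.* Suppose that $w=q(w_1,w_2,\dots)$. By homogeneity, the sequence for $w$ with shift $j$ equals $\rho$ times $q$ of the sequences for $w_1,w_2,\dots$ with shift $j$. Its forward difference is therefore $\rho$ times the difference between $q$ at shift $j+1$ and $q$ at shift $j$. Both shifts are available at level $i-1$.

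Thus the model has a row containing $y_i\,a_{\rm out}(t)$, where

$$a_{\rm out}(t)=\rho^{g_J}\,\omega(t)^{2^J}p(t).$$

Add a final head with value $y_i$ placed in the first $\boldsymbol\beta$ row. Its score is the output row of the source times the flag of the target. In the step from depth $t$ to depth $t+1$, it adds $\rho\,a_{\rm out}(t)$ to the first coordinate of the prediction and has no other effect.

This perturbation vanishes for $t\le T$. Let $t^*$ be the first element of $\mathbb N$ with $\omega(t^*)p(t^*)\ne0$. Then the model is wrong at depth $t^*+1$ on every prompt with $\mathbf y\ne0$. □

*Proof of Theorem 4.1.* Let $p_T(t)=\prod_{j=1}^T(t-j)$. We may pad any model with unused rows.

For part 1, use $O(\log k)$ levels of width $O(k)$ to compute $1,t,\dots,t^k$ and then $t^{2k},\dots,t^{(k-1)k}$. Earlier values are carried forward by multiplying them by $1$. Every polynomial of degree below $k^2$ is a quadratic form in these powers. Lemma D.1, applied to $p_{k^2-1}$, gives a horizon of at least $k^2$ with $O(k\log^2k)$ extra rows. Take $k$ of order $m/\log^2m$.

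For part 2, Lemma F.4 gives a circuit for $p_T$ with $s=(\log T)^{O(1)}$ gates. Compute one gate per level and carry all earlier values forward, multiplying linear terms by $1$. This gives a quadratic circuit of depth and width $O(s)$. By Lemma D.1, the horizon exceeds $T$ with $(\log T)^{O(1)}$ extra rows. Take $T=\lceil2^{m^c}\rceil$ with $c>0$ small enough. □

## E RANDOM STEP SIZES

*Proof of Theorem 5.1.* The joint state $s=(\mathbf Z,\boldsymbol\beta)\in\mathbb R^n$ evolves by $s\mapsto s+\gamma g(s)$, where $g$ is analytic. Let $h(s)$ be the error. Let $\psi_t(\gamma_1,\dots,\gamma_t)$ be the state at depth $t$, so that $\psi_{t+1}(\boldsymbol\gamma,0)=\psi_t(\boldsymbol\gamma)$.

The analytic function $h\circ\psi_n$ vanishes on a set of positive measure, so it vanishes identically. Setting the last gains to zero gives $h\circ\psi_t\equiv0$ for all $t\le n$.

Let $r_t$ be the maximal rank of the Jacobian of $\psi_t$. Then $0=r_0\le r_1\le\dots\le n$, so $r_t=r_{t+1}=r$ for some $t\le n$. Choose $\boldsymbol\gamma^*$ at which $\psi_t$ has rank $r$, and put $s^*=\psi_t(\boldsymbol\gamma^*)$.

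Near $(\boldsymbol\gamma^*,0)$, the map $\psi_{t+1}$ has constant rank $r$. By the constant rank theorem, it maps some neighborhood $U\times(-c,c)$ of this point into an embedded manifold $S$ of dimension $r$. The map $\psi_t:U\to S$ is a submersion at $\boldsymbol\gamma^*$. Hence $\psi_t(U)$ contains an open neighborhood $S'$ of $s^*$ in $S$. We conclude that $h=0$ on $S'$, and that

$$s+\gamma g(s)\in S\qquad\text{for all } s\in S' \text{ and } |\gamma|<c .$$

By continuity and induction on $k$, the map $\psi_{t+k}$ sends some neighborhood of $(\boldsymbol\gamma^*,0,\dots,0)$ into $S'$. So $h\circ\psi_{t+k}$ vanishes on a nonempty open set, and hence everywhere.

For the last statement, run the model from the lower bound of Proposition 3.3 with gains, on a prompt with $\mathbf y\ne0$. Its error is zero through depth $R=m-2d-2$ for all gains. At depth $R+1$, the first coordinate of its error is $\|\mathbf y\|^{2(R+1)}\gamma_1\cdots\gamma_{R+1}$. □

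*Proof of Corollary 5.2.* Write $\phi(\boldsymbol\theta,\xi)=\|\mathbf e_n\|^2$, where $\xi$ consists of the prompt and the gains. Let $\Theta$ be the open set of weights for which $\phi(\boldsymbol\theta,\cdot)\not\equiv0$. By Theorem 5.1, it suffices to show that almost surely no point of $\Theta$ fits all the samples. The exceptional event is a projection of a $\sigma$-compact set, so it is measurable.

We claim that, almost surely, the points of $\Theta$ that fit the first $j$ samples are covered by countably many connected analytic submanifolds of $\Theta$ of dimension at most $p-j$. This is clear for $j=0$.

Given such a cover, choose a point $\boldsymbol\theta_S$ in each piece $S$. The zero set of $\phi(\boldsymbol\theta_S,\cdot)$ has measure zero. So the next sample $\xi$ almost surely satisfies $\phi(\boldsymbol\theta_S,\xi)\ne0$ for every $S$, and $\phi(\cdot,\xi)$ is not identically zero on any piece.

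The zeros of a nonzero analytic function on a connected analytic manifold are covered by countably many connected analytic submanifolds of lower dimension. Indeed, at each zero, some partial derivative of order at least $0$ vanishes and has nonzero gradient, so the implicit function theorem applies. This proves the claim for $j+1$. At $j=p+1$, the cover is empty. □

## F SUPPLEMENTARY LEMMAS

The following published results are used above. The degree of an algebraic set is the sum of the degrees of its irreducible components.

**Lemma F.1 (Bézout inequality; Heintz, 1983).** *Algebraic sets in $\mathbb C^n$ satisfy $\deg(V\cap W)\le\deg V\cdot\deg W$. Each component of the common zero set of polynomials of degree at most $\delta$, where $\delta\ge1$, has degree at most $\delta^n$. Every variety $Y$ is the common zero set of polynomials of degree at most $\deg Y$.*

**Lemma F.2 (Kollár, 1988).** *Let $\mathcal I\subseteq\mathbb C[x_1,\dots,x_n]$, with $n\ge2$, be generated by polynomials of degree at most $\delta$, where $\delta\ge3$. If $Q$ vanishes on the zero set of $\mathcal I$, then $Q^{\delta^n}\in\mathcal I$.*

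For an algebraic set $Y\subseteq\mathbb C^n$, let $\mathcal H_Y(u)$ be the dimension of the space of restrictions to $Y$ of polynomials of degree at most $u$. This is the Hilbert function of the projective closure of $Y$.

**Lemma F.3 (Chardin, 1989; Chardin & Philippon, 1999, Corollaire 3).** *Let all components of $Y\subsetneq\mathbb C^n$ have dimension $r$. Then, for $u\ge1$,*

$$\mathcal H_Y(u)\le\deg Y\binom{u+r}{r}.$$

*Suppose also that $Y$ is a union of irreducible components of the common zero set of polynomials of degree at most $\delta$. Put $\mu=(n-r)(\delta-1)$. Then, for $u>\mu$,*

$$\mathcal H_Y(u)\ge\deg Y\binom{u-\mu+r}{r}.$$

These are the forms of the two bounds used by Amoroso & Viada (2009).

**Lemma F.4 (Bürgisser, 2009).** *If the permanent of $k\times k$ matrices has constant-free circuits of size $k^{O(1)}$, then $\prod_{j=1}^T(t-j)$ has constant-free circuits of size $(\log T)^{O(1)}$.*
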